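\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}

\title{A Short Proof of the Equivariance Identities\\ for Learning Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Equivariance of a neural network under transformations of its parameters restricts both the gradient and the Hessian of the loss. Yang and Ziyin expressed these restrictions as three identities, valid for nonlinear transformations with no group structure. Their proof of the two Hessian identities computes every second derivative of the equivariance relation and then eliminates the unknown derivatives of the model. We give a proof that needs neither step. After two multiplier terms are added to the gradient identity, its derivative in the model parameters is the first Hessian identity, term by term. Adding its derivative in the transformation parameters gives the second. The argument proves the theorem in full and never writes down a second derivative of the model. It also gives the exact error in each identity when the equivariance fails.
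\end{abstract}

\section{Introduction}

Much of what is known about the geometry of training comes from \emph{symmetries} of the parameterization. A continuous symmetry forces the gradient to be orthogonal to certain directions, and under further conditions this yields a conservation law for gradient flow \citep{kunin,zhao,nguyen}. Symmetries also shape curvature: they produce flat or nearly flat directions \citep{kunin,kuhn} and block structure in the Hessian \citep{ziyin}.

\citet{yang} placed many such results in one framework. They consider a model $f$ for which a transformation $H$ of the parameters has the same effect as a transformation $G$ of the output, and their main theorem derives one gradient identity and two Hessian identities from this relation. The gradient identity takes a few lines. For the Hessian identities they differentiate the relation twice, in three ways. This brings in the derivatives of $f$ at the transformed point, which do not occur in the theorem, and most of their proof is spent removing them. It is the only earlier proof of the full theorem that we know of.

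In this work, we obtain both Hessian identities by differentiating the gradient identity once. The transformed point has already dropped out of that identity, so nothing remains to be eliminated. The one obstacle is that the identity contains two inverse Jacobians, which vary from point to point. We add two terms that are identically zero, chosen so that the derivatives of these inverses have coefficient zero. The product rule then returns the terms of the theorem in their final form.

Both devices are classical. Differentiating an infinitesimal invariance to constrain a Hessian is the standard argument for Goldstone's theorem \citep{goldstone}. In deep learning, \citet{kunin} gave the resulting constraint for a loss invariant under a group action, evaluated at the identity element. Choosing multipliers to cancel the derivative of an implicitly defined quantity is the adjoint method \citep{giles}. Our proof of the gradient identity is that of \citet{yang}. What we add is the observation that these two devices replace the whole second-order part of their proof, for general $H$ and $G$.

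\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the identities and the equation from which they follow. Section~\ref{sec:approx} records what the argument gives without exact equivariance, and Section~\ref{sec:discussion} compares the two proofs. The proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries: Derivative Notation}\label{sec:prelim}

Let $f:\R^d\to\R^c$ be a model, $\ell:\R^c\to\R$ a loss, and $L=\ell\circ f$. Let $H:\R^d\times\R^p\to\R^d$ and $G:\R^c\times\R^p\to\R^c$ be families of transformations, written $H(\theta,\lambda)$ and $G(y,\lambda)$. Unless we say otherwise these maps are smooth; $C^2$ is enough.

First derivatives are matrices. We write $J=\nabla f$, and $H_\theta,H_\lambda,G_y,G_\lambda$ for the partial Jacobians. The gradients $\nabla\ell$ and $\nabla L=\nabla\ell\,J$ are row vectors. Second derivatives are bilinear maps, with arguments in square brackets. For instance, $H_{\lambda\theta}[a,v]$ is the derivative of $H_\theta v$ with respect to $\lambda$ in the direction $a$.

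We suppress the points of evaluation. Derivatives of $f$ and $L$ are taken at $\theta$, those of $H$ at $(\theta,\lambda)$, those of $\ell$ at $y=f(\theta)$, and those of $G$ at $(f(\theta),\lambda)$. Every expression is thus a function of $(\theta,\lambda)$, and moving $\theta$ in the direction $v$ moves $y$ in the direction $Jv$.

\paragraph{Example.}
\citet{yang} use curried tensors, and our formulas are theirs evaluated on test vectors. Their $B\circ M\circ_2N$ is the bilinear map $(u,v)\mapsto B[Mu,Nv]$. Thus their term $\nabla^2\ell\circ Y\circ_2\nabla f$ appears below as $\nabla^2\ell[Ya,Jv]$.

\section{Main Results: Three Identities from One Equation}\label{sec:main}

The definitions and the two theorems in this section are due to \citet{yang}.

\begin{definition}[Equivariance and good position]
The model $f$ has an \textbf{$(H,G)$-equivariance} if
\begin{equation}\label{eq:equiv}
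f\big(H(\theta,\lambda)\big)=G\big(f(\theta),\lambda\big)\qquad\text{for all }\theta\in\R^d,\ \lambda\in\R^p.
\end{equation}
The word \textbf{continuous} is added when, as in Section~\ref{sec:prelim}, the dependence on $\lambda$ is smooth. A \textbf{good position} is a point $(\theta,\lambda)$ at which $H_\theta$ and $G_y$ are invertible.
\end{definition}

The transformations may be nonlinear, need not form a group, and need not include the identity.

\subsection{Continuous Equivariance}

\begin{definition}[Characteristic direction and characteristic output]
At a good position, the \textbf{characteristic direction} $X\in\R^{d\times p}$ and the \textbf{characteristic output} $Y\in\R^{c\times p}$ are the solutions of
\begin{equation}\label{eq:XY}
H_\theta X=H_\lambda,\qquad G_yY=G_\lambda.
\end{equation}
\end{definition}

\begin{theorem}[First- and second-order identities]\label{thm:main}
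Let $f$ have a continuous $(H,G)$-equivariance. At a good position, define the row vectors
\begin{equation}\label{eq:mult}
\alpha=\nabla L\,H_\theta^{-1},\qquad \beta=\nabla\ell\,G_y^{-1}.
\end{equation}
Then the following hold at that position, for all $a,b\in\R^p$ and $v\in\R^d$.
\begin{enumerate}
\item \textbf{(First-order identity).}
\begin{equation}
\nabla L\,X=\nabla\ell\,Y.\tag{i}\label{eq:i}
\end{equation}
\item \textbf{(Second-order identities).}
\begin{align}
\nabla^2L[Xa,v]={}&\nabla^2\ell[Ya,Jv]-\alpha H_{\lambda\theta}[a,v]+\alpha H_{\theta\theta}[Xa,v]\notag\\
&+\beta G_{\lambda y}[a,Jv]-\beta G_{yy}[Ya,Jv],\tag{ii}\label{eq:ii}\\[0.5em]
\nabla^2L[Xa,Xb]={}&\nabla^2\ell[Ya,Yb]-\alpha H_{\lambda\lambda}[a,b]+\alpha H_{\theta\theta}[Xa,Xb]\notag\\
&+\beta G_{\lambda\lambda}[a,b]-\beta G_{yy}[Ya,Yb].\tag{iii}\label{eq:iii}
\end{align}
\end{enumerate}
\end{theorem}

The factors $\alpha$ and $\beta$, which the original statement writes out in each term, serve as our multipliers. We hold them constant and use \eqref{eq:XY} to rewrite \eqref{eq:i} as
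\[
(\nabla L-\alpha H_\theta)\,X+\alpha H_\lambda=(\nabla\ell-\beta G_y)\,Y+\beta G_\lambda .
\]
Both parentheses vanish at the chosen position, so the equation can be differentiated there as though $X$ and $Y$ were constant. Under the $\theta$-derivative, its six terms become the six terms of \eqref{eq:ii}. The $\lambda$-derivative exchanges the mixed derivatives in \eqref{eq:ii} for $H_{\lambda\lambda}$ and $G_{\lambda\lambda}$, which gives \eqref{eq:iii}.

\subsection{Discrete Symmetry}

For completeness we include the companion result, which assumes no regularity in $\lambda$. Its original proof is already short, and we claim no improvement on it.

\begin{theorem}[Discrete symmetry identities]\label{thm:discrete}
Let $H(\cdot,\lambda_0)$ be smooth, with $f(H(\theta,\lambda_0))=f(\theta)$ for every $\theta$. At each point $(\theta,\lambda_0)$ with $H(\theta,\lambda_0)=\theta$, and for all $u,v\in\R^d$,
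\[
\nabla L\,H_\theta=\nabla L,\qquad
\nabla^2L[H_\theta u,H_\theta v]=\nabla^2L[u,v]-\nabla L\,H_{\theta\theta}[u,v].
\]
\end{theorem}

\section{Second-Order Consequences: Approximate Equivariance}\label{sec:approx}

The second-order part of our proof uses equivariance only through the relation $JX=Y$ near the chosen position. When that relation fails, the same computation gives the error.

\begin{corollary}\label{cor:error}
Let $f,\ell,H,G$ be smooth, without assuming \eqref{eq:equiv}. On the set of good positions put $\Delta=JX-Y$ and $e=\nabla\ell\,\Delta$. Then the left side minus the right side equals $e$ in \eqref{eq:i}, equals $\nabla_\theta(ea)\,v$ in \eqref{eq:ii}, and equals
\[
\nabla_\theta(ea)\,Xb+\nabla_\lambda(eb)\,a+\nabla^2\ell[Ya,\Delta b]-\beta G_{yy}[Ya,\Delta b]+\beta G_{\lambda y}[a,\Delta b]
\]
in \eqref{eq:iii}.
\end{corollary}

In particular, the error in the first Hessian identity is exactly the gradient of the error in the first-order identity.

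\section{Discussion}\label{sec:discussion}

We have derived the three identities of Theorem~\ref{thm:main} from one first-order equation and its two partial derivatives.

\paragraph{Comparison with the original proof.}
The two proofs agree up to \eqref{eq:i}. From there, \citet[Appendix A.1]{yang} use nine displayed tensor equations. They solve for $\nabla f(H)$, compute the $\theta\theta$, $\lambda\theta$ and $\lambda\lambda$ derivatives of \eqref{eq:equiv}, and contract the first of these with $X$ in two ways. They then carry out two eliminations of $\nabla^2f(H)$ and $\nabla f(H)$, and finally convert the resulting formulas for $\nabla^2f$ into formulas for $\nabla^2L$. Our proof uses three scalar equations, \eqref{eq:key}--\eqref{eq:dlambda}. The first is \eqref{eq:i} rewritten and the second is \eqref{eq:ii} itself. The tensor $\nabla^2f$ is not computed at either point, so both eliminations and the final conversion disappear.

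\paragraph{Limitations and future directions.}
The argument uses the same invertibility hypothesis as the original one, and says nothing where $H_\theta$ or $G_y$ is singular. Corollary~\ref{cor:error} is exact, but applying it to the approximate equivariances proposed for study by \citet{yang} requires bounds on $\Delta$ and its first derivatives along training. We have not attempted such bounds.

\appendix

\section{Proofs of the Results}\label{app:proofs}

We use only the chain rule, the product rule, the symmetry of second derivatives, and the smoothness of matrix inversion.

\subsection{Proof of the Main Theorems}\label{app:main}

\paragraph{First-order identity.}
The derivatives of \eqref{eq:equiv} in $\theta$ and in $\lambda$ are
\begin{equation}\label{eq:first}
\nabla f(H)\,H_\theta=G_yJ,\qquad \nabla f(H)\,H_\lambda=G_\lambda,
\end{equation}
where $\nabla f(H)$ is the Jacobian of $f$ at $H(\theta,\lambda)$. At any good position, multiplying the first equation by $X$ gives $G_yJX=\nabla f(H)\,H_\lambda=G_\lambda$, that is, $JX=Y$. Multiplying by $\nabla\ell$ gives \eqref{eq:i}.

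\paragraph{Second-order identities.}
Fix a good position $(\theta_0,\lambda_0)$, and let $\alpha,\beta$ be the \emph{constant} row vectors given by \eqref{eq:mult} at this point. The good positions form an open set, on which $X$ and $Y$ are differentiable. By \eqref{eq:i} and \eqref{eq:XY}, on this set and for every $a\in\R^p$,
\begin{equation}\label{eq:key}
(\nabla L-\alpha H_\theta)\,Xa+\alpha H_\lambda a=(\nabla\ell-\beta G_y)\,Ya+\beta G_\lambda a.
\end{equation}
Both parentheses vanish at $(\theta_0,\lambda_0)$. Hence the derivatives of $X$ and $Y$ contribute nothing when we differentiate \eqref{eq:key} at that point.

The $\theta$-derivative of \eqref{eq:key} in the direction $v$ is, by the symmetry of second derivatives,
\begin{equation}\label{eq:dtheta}
\nabla^2L[Xa,v]-\alpha H_{\theta\theta}[Xa,v]+\alpha H_{\lambda\theta}[a,v]
=\nabla^2\ell[Ya,Jv]-\beta G_{yy}[Ya,Jv]+\beta G_{\lambda y}[a,Jv].
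\end{equation}
This is \eqref{eq:ii}. Next write \eqref{eq:key} with $b$ in place of $a$, and take its $\lambda$-derivative in the direction $a$. Since $\nabla L$ and $\nabla\ell$ do not depend on $\lambda$, we get
\begin{equation}\label{eq:dlambda}
-\alpha H_{\lambda\theta}[a,Xb]+\alpha H_{\lambda\lambda}[a,b]
=-\beta G_{\lambda y}[a,Yb]+\beta G_{\lambda\lambda}[a,b].
\end{equation}
Put $v=Xb$ in \eqref{eq:dtheta}, so that $Jv=Yb$, and add \eqref{eq:dlambda}. The mixed derivatives cancel on each side, leaving \eqref{eq:iii}. This proves Theorem~\ref{thm:main}.\qed

\paragraph{Discrete identities.}
Differentiating $L(H(\theta,\lambda_0))=L(\theta)$ once and then again gives
\[
\nabla L(H)\,H_\theta=\nabla L,\qquad
\nabla^2L(H)[H_\theta u,H_\theta v]+\nabla L(H)\,H_{\theta\theta}[u,v]=\nabla^2L[u,v].
\]
At a point with $H(\theta,\lambda_0)=\theta$, these are the identities of Theorem~\ref{thm:discrete}.\qed

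\subsection{Proof of Corollary~\ref{cor:error}}

Since $\nabla L=\nabla\ell\,J$, the error in \eqref{eq:i} is $e$. By \eqref{eq:XY}, the two sides of \eqref{eq:key} differ by $ea$ at every good position. The two sides of \eqref{eq:dtheta} therefore differ by $\nabla_\theta(ea)\,v$, and those of \eqref{eq:dlambda} by $\nabla_\lambda(eb)\,a$. Put $v=Xb$ and add as before. Now $Jv=Yb+\Delta b$, so the right side of \eqref{eq:dtheta} contributes the three additional terms containing $\Delta b$.\qed

\subsection{A Remark on the Smoothness Hypothesis}

We have read smoothness of $H$ and $G$ in the usual sense, jointly in both arguments. The definition in \citet{yang} could also be read as asking only for smoothness in each argument separately, together with the existence of the derivatives $H_{\lambda\theta}$ and $G_{\lambda y}$ that \eqref{eq:ii} contains. We check that Theorem~\ref{thm:main} holds under this reading too. Nothing here is needed for jointly smooth maps.

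The proof of $JX=Y$ and \eqref{eq:i} is unchanged, since it needs the partial Jacobians of $H$ and $G$ only at the position considered. So is the proof of \eqref{eq:dlambda}, which keeps $\theta=\theta_0$: the matrices $H_\theta$ and $G_y$ are differentiable in $\lambda$ at $\lambda_0$, so they stay invertible for nearby $\lambda$, and $X,Y$ are differentiable in $\lambda$ at $\lambda_0$.

Only \eqref{eq:dtheta} interchanged a $\theta$-derivative with a $\lambda$-derivative. To avoid this, apply \eqref{eq:i} to the tangent maps, a standard prolongation \citep{olver}:
\begin{align*}
\tilde f(\theta,v)&=(f(\theta),\nabla f(\theta)v), &
\tilde H((\theta,v),\lambda)&=(H(\theta,\lambda),H_\theta(\theta,\lambda)v),\\
\tilde\ell(y,w)&=\nabla\ell(y)w, &
\tilde G((y,w),\lambda)&=(G(y,\lambda),G_y(y,\lambda)w).
\end{align*}
By \eqref{eq:equiv} and the first equation of \eqref{eq:first}, $\tilde f$ has an $(\tilde H,\tilde G)$-equivariance. The partial Jacobians of $\tilde H$ and $\tilde G$ exist at the position $((\theta_0,v),\lambda_0)$. Those in the first argument are block triangular, with diagonal blocks $H_\theta$ and $G_y$ respectively, so the position is good. Solving \eqref{eq:XY} gives
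\begin{align*}
\tilde Xa&=\big(Xa,\ H_\theta^{-1}(H_{\lambda\theta}[a,v]-H_{\theta\theta}[Xa,v])\big),\\
\tilde Ya&=\big(Ya,\ G_y^{-1}(G_{\lambda y}[a,Jv]-G_{yy}[Ya,Jv])\big).
\end{align*}
Since $(\tilde\ell\circ\tilde f)(\theta,v)=\nabla L(\theta)v$, the identity $\nabla(\tilde\ell\circ\tilde f)\,\tilde Xa=\nabla\tilde\ell\,\tilde Ya$ is exactly \eqref{eq:dtheta}. Identities \eqref{eq:ii} and \eqref{eq:iii} follow as before.\qed

\end{document}
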